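\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}{\widetilde{\theta}}

\title{\bfseries A short proof of order--disorder switching in Vicsek-type models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\emph{\textbf{Abstract}-}
Noise can both build and destroy the order of a finite flock. G.~Chen proved that a heterogeneous Vicsek system, driven by noise whose conditional density is bounded below on $[-\eta,\eta]^n$, almost surely alternates forever between ordered and disordered states, with geometric tails for the switching times. The theorem covers every $\eta>0$ when the $n$ agents average their heading angles, and $\eta>\frac{\pi}{2}-\frac{\pi}{n}$ when they average their velocities. We give a short, self-contained proof under the same hypotheses. In the plane, an aligned flock can fan out so widely that every agent has time to turn to any direction before it meets another one. Disorder is thus produced while there is no interaction at all. The argument needs no feedback laws and no cases according to the parity of $n$, and it shows moreover that every configuration of headings is approached infinitely often. We also prove the periodic version, under Chen's lower bound on the size of the box.

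\medskip
\noindent\emph{\textbf{Keywords}-} Vicsek model, self-propelled particles, noise, order parameter, recurrence

\section{Introduction}

A moving group of animals is shaped by two competing effects: its members imitate their neighbors, and they make errors in doing so. Vicsek \emph{et al.} \cite{Vicsek} reduced this competition to a self-propelled particle (SPP) system, in which agents of constant speed repeatedly take the mean direction of nearby agents plus a random error. Their simulations showed ordered motion at low noise and high density.

The model is hard to analyze because the headings determine who will be neighbors, while the neighbors determine the headings. Jadbabaie, Lin and Morse \cite{JLM} treated a linearized model without noise, under a connectivity hypothesis. Chen \cite{Chen} kept both the noise and the dependence of the neighbors on the state. The main result of that paper, Theorem 4.6, says that the order parameter comes close to $1$ and close to $0$ infinitely often, with geometric bounds on the waiting times. It holds at any noise level for the linearized rule, and above a threshold for the original rule. Theorem 5.3 there is the version for a sufficiently large periodic box. Chen's method was later applied to opinion dynamics \cite{CSDH} and to synchronization in mean \cite{SYC}. We know of no other proof of the switching theorem.

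The proof in \cite{Chen} passes to a control system with uncertainty and designs a sequence of piecewise feedback laws for it. Its longest part is the creation of disorder (Lemmas 4.5 and 5.1 and Appendices A and D there). The flock is cut into two or three groups, according to the parity of $n$. These groups are turned while their members keep interacting, and a joint induction on headings and positions shows that they do not reconnect. The present paper simplifies the argument in three ways.

First, in the plane we separate \emph{all} the agents, and by a larger margin than they can use up in the time needed for a turn. After that the averaging rule is the identity, and the positions can be forgotten. The agents can be sent to arbitrary headings, and the vertices of a regular $n$-gon give disorder for every $n$.

Second, we prescribe intervals for the headings instead of laws for the noise. Averaging does not leave a suitable interval, so it is enough to move the intervals slowly. One linear interpolation between two intervals then serves to contract the headings, to rotate the flock, and to turn the isolated agents.

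Third, in the periodic box we bring each agent to its lane by a single constant heading. This replaces the gathering, sorting and separating phases of \cite{Chen}, and one inequality keeps the groups apart for both parities.

Several ideas are taken from \cite{Chen}: steering by favorable noise, aligning the flock before breaking it up, the largest-gap observation behind the threshold $\frac{\pi}{2}-\frac{\pi}{n}$, separating agents in the order of their second coordinates, and the final headings used in the periodic case. Viewing noise as a control is classical for Markov chains \cite[Chapter 7]{MT}, and the repeated-trials argument is standard \cite[Section 10.11]{Williams}. No result of these works is assumed.

Section \ref{models} defines the systems and Section \ref{routes} gives two elementary lemmas. The main theorem is proved in Section \ref{open}, and its periodic version in Section \ref{periodic} and the Appendix. Section \ref{conclusion} concludes.

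\section{Models and definitions}\label{models}

\subsection{Heterogeneous SPP Systems}

There are $n\geq 2$ agents with speed $v>0$ and interaction radii $r_i\geq 0$. Put $r:=\max_i r_i$. Agent $i$ has position $X_i(t)\in\mathbb{R}^2$ and heading $\theta_i(t)\in[-\pi,\pi)$. We call the second coordinate $y_i(t)$ of $X_i(t)$ its \emph{height}. From an arbitrary initial state, the system evolves by
\begin{equation}\label{dyn}
\begin{aligned}
\theta_i(t+1)&=\av_i(t)+\xi_i(t)\pmod{2\pi},\\
X_i(t+1)&=X_i(t)+v\big(\cos\theta_i(t+1),\sin\theta_i(t+1)\big).
\end{aligned}
\end{equation}
Here $\xi_i(t)$ is the noise, and the local average is
\[
\av_i(t):=
\begin{cases}
\arg\sum_j f_{ij}(t)\big(\cos\theta_j(t),\sin\theta_j(t)\big)&\text{in \emph{System I}},\\[1mm]
\sum_j f_{ij}(t)\theta_j(t)\big/\sum_j f_{ij}(t)&\text{in \emph{System II}},
\end{cases}
\]
with any fixed convention for the argument of the zero vector. Let $\F_t$ be generated by the noise before time $t$. The following assumption, which is the setting of \cite{Chen}, is in force throughout.

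\medskip
\noindent\textbf{(A1)} The weights $f_{ij}(t)\geq0$ are determined by the past, that is, they are $\F_t$-measurable. They satisfy $f_{ii}(t)>0$, and $f_{ij}(t)=0$ if $\|X_i(t)-X_j(t)\|_2>r_i$. There are constants $\eta,\rho>0$ such that, for all $t$ and all intervals $U_1,\dots,U_n\subseteq[-\eta,\eta]$, the conditional law of the noise satisfies
\begin{equation}\label{noise}
P\big(\xi_i(t)\in U_i\text{ for all }i\mid\F_t\big)\geq\rho\prod_{i=1}^n|U_i|.
\end{equation}

Since (\ref{noise}) is a bound on the conditional law, the $U_i$ may depend on the past. The switching theorem also requires:

\medskip
\noindent\textbf{(A2)} The system is System II, or it is System I and $\eta>\frac{\pi}{2}-\frac{\pi}{n}$.

\medskip
The original Vicsek model is System I with equal radii, weight $1$ for every agent within range, and independent uniform noise.

\subsection{Order}

The order parameter is $\varphi(t):=\Phi(\theta(t))$, where
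\[
\Phi(a):=\frac1n\Big\|\sum_{i=1}^n(\cos a_i,\sin a_i)\Big\|_2 .
\]
Statements that an angle lies in an interval, or within some distance of a point or an interval, are understood modulo $2\pi$. We say that $\theta(t)$ is \emph{$\delta$-close} to $a\in\mathbb{R}^n$ if each $\theta_i(t)$ is within $\delta$ of $a_i$. A chord is no longer than its arc, so
\begin{equation}\label{lip}
|\varphi(t)-\Phi(a)|\leq\delta\qquad\text{whenever $\theta(t)$ is $\delta$-close to $a$.}
\end{equation}

\section{Transform to Moving Intervals}\label{routes}

We use the constants
\begin{equation}\label{const}
\beta:=\min\{\eta/4,1\},\qquad N:=\lceil 4\pi/\eta\rceil,\qquad 0<\delta\leq\beta/n,\qquad p:=\rho\,\delta^n,
\end{equation}
where the tolerance $\delta$ will be chosen last. Note that $\delta\leq\min\{\eta/8,1/2\}$, and that $p<1$ because $\rho(2\eta)^n\leq1$.

\begin{de}
A \emph{route} of $m$ steps from time $t$ is a family of intervals $J_i(k)$, $1\leq i\leq n$, $1\leq k\leq m$, of length at least $\delta$ and with $\F_t$-measurable endpoints. Step $k$ \emph{succeeds} if $\theta_i(t+k)\in J_i(k)$ for all $i$. It is \emph{feasible} if the success of all earlier steps implies that $\av_i(t+k-1)$ is within $\eta-\delta$ of $J_i(k)$ for all $i$.
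\end{de}

\begin{lem}\label{follow}
If all $m$ steps of a route are feasible on an event in $\F_t$, then on that event
\[
P(\text{all steps succeed}\mid\F_t)\geq p^m.
\]
\end{lem}
\begin{proof}
Suppose that the steps before $k$ have succeeded. After a shift by a multiple of $2\pi$, the interval $J_i(k)-\av_i(t+k-1)$ is within $\eta-\delta$ of $0$. It therefore meets $[-\eta,\eta]$ in an interval $U_i$ of length at least $\delta$. Step $k$ succeeds if $\xi_i(t+k-1)\in U_i$ for all $i$, which by (\ref{noise}) has probability at least $p$ given $\F_{t+k-1}$. Now condition successively on $k=1,\dots,m$.
\end{proof}

The next lemma is all that we need to know about the averaging rules.

\begin{lem}\label{convex}
Let $J$ be an interval, of length less than $\pi$ for System I, and contained in $[-\pi,\pi)$ for System II. If $\theta_j(t)\in J$ for every $j$ with $f_{ij}(t)>0$, then $\av_i(t)\in J$.
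\end{lem}
\begin{proof}
For System II this is the convexity of $J$. For System I, the nonzero vectors with argument in $J$ are closed under addition and under multiplication by positive numbers, and $f_{ii}(t)>0$.
\end{proof}

Finally, let $I$ and $I'$ be intervals with $|x-x'|\leq2\pi$ for all $x\in I$ and $x'\in I'$. The \emph{slide} from $I$ to $I'$ is the sequence of intervals
\[
S_k:=\Big\{\big(1-\tfrac kN\big)x+\tfrac kN x':\ x\in I,\ x'\in I'\Big\},\qquad 0\leq k\leq N.
\]
Thus $S_0=I$ and $S_N=I'$. Each $S_k$ lies in the convex hull of $I\cup I'$ and has length between $|I|$ and $|I'|$. Since $2\pi/N\leq\eta/2$,
\begin{equation}\label{slide}
\text{every point of $S_{k-1}$ is within $\eta-\delta$ of $S_k$.}
\end{equation}

\section{Analysis under Open Boundary Conditions}\label{open}

Here the agents move in the whole plane. One slide takes the system from any state to an ordered one.

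\begin{lem}\label{order}
Assume (A1) and (A2), and for System I let $2\delta\leq\eta-\frac{\pi}{2}+\frac{\pi}{n}$. Then for every $t$,
\[
P\big(\theta(t+N+1)\text{ is $\delta$-close to }0\mid\F_t\big)\geq p^{N+1}.
\]
\end{lem}
\begin{proof}
For System II put $I:=[-\pi,\pi)$, which contains every $\av_i(t)$. For System I, the $n$ angles $\av_i(t)$ leave a gap of at least $2\pi/n$ on the circle. So they are all within $\pi-\pi/n$ of the point $\theta^*\in[-\pi,\pi)$ opposite the middle of the first such gap. Put $I:=[\theta^*-\frac\pi2+\delta,\ \theta^*+\frac\pi2-\delta]$. Every $\av_i(t)$ is then within $\frac\pi2-\frac\pi n+\delta\leq\eta-\delta$ of $I$.

Give all agents the route $S_0,\dots,S_N$, the slide from $I$ to $[-\delta,\delta]$. The first step is feasible by the choice of $I$. If all headings lie in $S_{k-1}$, then so do all averages by Lemma \ref{convex}, and the next step is feasible by (\ref{slide}). Apply Lemma \ref{follow}.
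\end{proof}

From an ordered state the system can move close to any heading vector. Let
\[
M:=\Big\lfloor\frac{2n(r+2vN)}{v\beta}\Big\rfloor+1.
\]

\begin{lem}\label{fan}
Assume (A1) and let $a\in[-\pi,\pi)^n$. On the event that $\theta(t)$ is $\delta$-close to $0$,
\[
P\big(\theta(t+M+N)\text{ is $\delta$-close to }a\mid\F_t\big)\geq p^{M+N}.
\]
\end{lem}
\begin{proof}
Number the agents so that $y_1(t)\leq\dots\leq y_n(t)$. Cut $[-\beta,\beta]$ into $2n$ intervals of length $\beta/n$, and let $B_1,\dots,B_n$ be every second one, in increasing order. The route of agent $i$ stays at $B_i$ for $M$ steps, and then makes the $N$ steps of the slide from $B_i$ to $[a_i-\delta,a_i+\delta]$.

Before each of the first $M$ steps all headings lie in $[-\beta,\beta]$, and by Lemma \ref{convex} so do all averages. These steps are feasible because $2\beta\leq\eta-\delta$.

The sine has slope greater than $1/2$ on $[-1,1]$. For $i<j$, each of these steps therefore increases $y_j-y_i$ by at least $v\beta/(2n)$, and
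\[
y_j(t+M)-y_i(t+M)>r+2vN .
\]
Whatever the agents do in the next $N$ steps, they remain more than $r$ apart. Hence $\av_i=\theta_i$ during that time, and the last $N$ steps are feasible by (\ref{slide}). Apply Lemma \ref{follow}.
\end{proof}

We can now prove the switching theorem \cite[Theorem 4.6]{Chen}.

\begin{thm}\label{main}
Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$. Put $\tau_0:=0$ and, for $k\geq0$,
\[
\tau_{2k+1}:=\min\{t>\tau_{2k}:\varphi(t)\geq1-\varepsilon\},\qquad
\tau_{2k+2}:=\min\{t>\tau_{2k+1}:\varphi(t)\leq\varepsilon\}.
\]
With probability $1$ all these times are finite, so $\varphi$ alternates infinitely often between $[1-\varepsilon,1]$ and $[0,\varepsilon]$. Moreover,
\begin{equation}\label{tail}
P(\tau_{2k+2}-\tau_{2k}>t)\leq(1-c)^{\lfloor t/T\rfloor}\qquad\text{for all }k,t\geq0,
\end{equation}
where $T$ depends only on $n,r,\eta,v$, and $c\in(0,1)$ depends only on these, $\rho$ and the fixed $\varepsilon$.
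\end{thm}
\begin{proof}
Take the largest $\delta\leq\varepsilon$ allowed by (\ref{const}) and Lemma \ref{order}, and put $T:=M+2N+1$ and $c:=p^T$. Let $a_i:=2\pi(i-1)/n-\pi$, so that $\Phi(a)=0$, whereas $\Phi(0)=1$. By Lemmas \ref{order} and \ref{fan} and by (\ref{lip}), the event
\[
E_u:=\{\varphi(u+N+1)\geq1-\varepsilon\ \text{ and }\ \varphi(u+T)\leq\varepsilon\}\in\F_{u+T}
\]
satisfies $P(E_u\mid\F_u)\geq c$ at every time $u$.

If $\tau_{2k}=u$ and $\tau_{2k+2}>u+mT$, then $E_u,E_{u+T},\dots,E_{u+(m-1)T}$ all fail. Since $\{\tau_{2k}=u\}\in\F_u$, successive conditioning gives
\[
P(\tau_{2k}=u,\ \tau_{2k+2}>u+mT)\leq(1-c)^mP(\tau_{2k}=u).
\]
Sum over $u$. Letting $m\to\infty$ shows, by induction on $k$, that all the times are almost surely finite. Taking $m=\lfloor t/T\rfloor$ gives (\ref{tail}).
\end{proof}

\begin{rem}
In \cite{Chen}, $\varepsilon$ is fixed beforehand and is not listed among the parameters of $c$ and $T$. The two cannot both be independent of $\varepsilon$. Indeed, as $\varepsilon\to0$ the event $\varphi(t)\geq1-\varepsilon$ forces $\theta_1(t)-\theta_2(t)$ into a shrinking arc. For independent uniform noise, $P(\tau_2\leq T)$ therefore tends to $0$ for each fixed $T$.
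\end{rem}

Since the target in Lemma \ref{fan} is arbitrary, the proof gives more than switching.

\begin{cor}
Assume (A1) and (A2). Under open boundary conditions, with probability $1$ every point of $(\mathbb{R}/2\pi\mathbb{Z})^n$ is a limit point of $\theta(t)$.
\end{cor}
\begin{proof}
For any $a$ and any small $\delta$, Lemmas \ref{order} and \ref{fan} show that $\theta(u+T)$ is $\delta$-close to $a$ with probability at least $p^T$ given $\F_u$. As above, this almost surely happens for infinitely many $u$. Let $a$ run through a countable dense set, and $\delta$ through a sequence tending to $0$.
\end{proof}

\section{Results under Periodic Boundary Conditions}\label{periodic}

Now positions are taken modulo $L$, and the distance in (A1) is that of the torus $(\mathbb{R}/L\mathbb{Z})^2$. Section \ref{routes} and Lemma \ref{order} do not involve positions, so they remain valid. Only Lemma \ref{fan} needs a substitute, because there may be no room to isolate every agent. Fix $\varepsilon\in(0,1)$ and put
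\[
(g,\gamma):=
\begin{cases}
\big(2,\frac\pi2\big)&\text{if $n$ is even or $\varepsilon>\frac1n$},\\[1mm]
\big(3,\frac\pi2+\arcsin\frac1{n-1}\big)&\text{otherwise},
\end{cases}
\]
\[
K:=\Big\lfloor\frac\gamma\eta-\frac12\Big\rfloor,\qquad
D(h):=v\sum_{k=0}^{K}\sin\big((k+\tfrac12)h\big),
\]
where the sum is empty if $K=-1$. In this notation, the hypothesis on the box in \cite[Theorem 5.3]{Chen} is exactly
\begin{equation}\label{box}
L>gr+2D(\eta).
\end{equation}

\begin{lem}\label{lanes}
Assume (A1) on the torus, and (\ref{box}). There are $T'\geq1$ and $\delta_0\in(0,\beta/n]$, depending only on $n,r,\eta,v,\varepsilon,L$, such that for $\delta\leq\delta_0$, on the event that $\theta(t)$ is $\delta$-close to $0$,
\[
P\big(\varphi(t+T')\leq\varepsilon\mid\F_t\big)\geq p^{T'}.
\]
\end{lem}

The route leads the agents along straight lines into $g$ horizontal lanes, and then turns the two outer lanes to the headings $\pm\gamma$. Condition (\ref{box}) leaves room for that turn. The proof is in Appendix \ref{app}.

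\begin{thm}\label{mainper}
Assume (A1) on the torus, (A2) and (\ref{box}). Then the conclusions of Theorem \ref{main} hold, with $c$ and $T$ depending only on $n,r,\eta,v,\rho,L$ and the fixed $\varepsilon$.
\end{thm}
\begin{proof}
In the proof of Theorem \ref{main}, require also $\delta\leq\delta_0$, put $T:=N+1+T'$, and use Lemma \ref{lanes} in place of Lemma \ref{fan}.
\end{proof}

\section{Conclusion}\label{conclusion}

In the plane, Chen's switching theorem follows from two facts: averaging preserves a suitable interval of headings, and agents that are far apart cannot meet soon. The same facts show that all heading configurations recur. We have kept the restrictions of \cite{Chen}, namely $\eta>\frac\pi2-\frac\pi n$ for System I and (\ref{box}) on the torus. The noise threshold is used only for the first step of the route in Lemma \ref{order}. Whether it can be removed for the original Vicsek model, as suggested in \cite{Chen}, is not settled here.

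\appendix
\section{Proof of Lemma \ref{lanes}}\label{app}

\emph{The target.} Put $\sigma_i:=(-1)^i$, except that $\sigma_n:=0$ if $g=3$, and let $a_i:=\sigma_i\gamma$. If $g=2$, then $\Phi(a)$ is $0$ for even $n$ and $1/n$ for odd $n$. If $g=3$, then $\Phi(a)=|1+(n-1)\cos\gamma|/n=0$. In all cases $\Phi(a)<\varepsilon$ and $\gamma\leq2\pi/3$.

\medskip
\noindent\emph{The constants.} We have $(K+\frac12)\eta\leq\gamma<(K+\frac32)\eta$. By (\ref{box}) and continuity, we can fix $h\in(0,\eta)$ so close to $\eta$ that
\[
\gamma<(K+\tfrac32)h\qquad\text{and}\qquad s:=\frac{L-2D(h)}{g}>r .
\]
Let $\alpha_k:=(k+\frac12)h$ for $0\leq k\leq K$, and $\alpha_{K+1}:=\gamma$. These angles are positive, start at $\alpha_0\leq h/2$, and increase by at most $h$ at a time. Put
\[
M':=\Big\lceil\frac{L}{v\sin\beta}\Big\rceil,\qquad T':=M'+K+2,\qquad
\delta_0:=\min\Big\{\frac\beta n,\ \eta-h,\ \frac{s-r}{3vT'},\ \varepsilon-\Phi(a)\Big\}.
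\]

\noindent\emph{The route.} Since $M'v\sin\beta\geq L$, there is a least $b_i\in[0,\beta]$ with
\begin{equation}\label{aim}
y_i(t)+M'v\sin b_i\equiv\sigma_i\,\frac{(g-1)s}{2}\pmod L .
\end{equation}
Give agent $i$ the $T'$ closed intervals of radius $\delta$ whose centers are
\[
\underbrace{b_i,\ \dots,\ b_i}_{M'\text{ times}},\quad\sigma_i\alpha_0,\ \dots,\ \sigma_i\alpha_{K+1}.
\]
If all steps succeed, then $\varphi(t+T')\leq\Phi(a)+\delta\leq\varepsilon$ by (\ref{lip}). By Lemma \ref{follow}, it remains to check that they are feasible.

\medskip
\noindent\emph{Feasibility.} Before each of the first $M'+1$ steps all headings lie in $[-\delta,\beta+\delta]$, and by Lemma \ref{convex} so do all averages. Each average is thus within $\beta+\alpha_0\leq3\eta/4\leq\eta-\delta$ of its next interval.

Now let $0\leq k\leq K$, and suppose that all steps up to and including the one with centers $\sigma_i\alpha_k$ have succeeded. By (\ref{dyn}) and (\ref{aim}), the height of agent $i$ is within $vT'\delta$ of $\sigma_i\ell$ modulo $L$, where
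\[
\ell:=\frac{(g-1)s}{2}+v\sum_{j=0}^k\sin\alpha_j .
\]
The sines are nonnegative, so
\[
(g-1)s\ \leq\ 2\ell\ \leq\ (g-1)s+2D(h)\ =\ L-s .
\]
Hence the points $\pm\ell$, together with $0$ if $g=3$, are at least $s$ apart on $\mathbb{R}/L\mathbb{Z}$. Agents with different values of $\sigma_i$ are therefore at distance at least $s-2vT'\delta>r$ and do not interact. By Lemma \ref{convex}, the average of agent $i$ lies in $[\sigma_i\alpha_k-\delta,\sigma_i\alpha_k+\delta]\subset(-\pi,\pi)$. It is within $h\leq\eta-\delta$ of the next interval, so the next step is feasible. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{Vicsek}
T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen and O. Shochet, ``Novel type of phase transition in a system of self-driven particles,'' \emph{Phys. Rev. Lett.}, 75(6), 1226--1229, 1995.

\bibitem{JLM}
A. Jadbabaie, J. Lin and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Automat. Control}, 48(6), 988--1001, 2003.

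\bibitem{Chen}
G. Chen, ``Small noise may diversify collective motion in Vicsek model,'' \emph{IEEE Trans. Automat. Control}, 62(2), 636--651, 2017. Statement numbers refer to arXiv:1412.0556.

\bibitem{CSDH}
G. Chen, W. Su, S. Ding and Y. Hong, ``Heterogeneous Hegselmann--Krause dynamics with environment and communication noise,'' arXiv:1912.10753, 2019.

\bibitem{SYC}
W. Su, Y. Yu and G. Chen, ``Noise-driven synchronization of Vicsek model in mean,'' arXiv:2502.13993, 2025.

\bibitem{MT}
S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{Williams}
D. Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
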